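# COMPUTING SEVERAL EIGENVALUES AT A TIME WITH A PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preconditioned method is given that, like the Lanczos algorithm, obtains several eigenpairs of a symmetric positive definite matrix from one recurrence. Suppose the preconditioned matrix has condition number at most $\kappa$, and at most $k$ eigenvalues, all simple, lie below a given cutoff. The numbers $\kappa$ and $k$ and a lower bound on the separation of these eigenvalues are assumed known. Those at relative distance at least $\gamma$ below the cutoff are found to relative accuracy $\varepsilon$, with high probability and in exact arithmetic. This takes $O(\sqrt\kappa\,(k+\gamma^{-1/2})\log(1/\varepsilon))$ matrix-vector products and preconditioner solves, plus a start-up cost independent of $\varepsilon$. Earlier bounds have the product $k\gamma^{-1/2}$ in place of the sum, or the square of the logarithm. Only $O(k)$ vectors are stored. For $\kappa\ge4$, $\gamma\le1/8$, a small enough separation bound, and matrices of order at least $\log^2(1/\varepsilon)$, no randomized algorithm improves the leading term by more than a constant factor as $\varepsilon\to0$.

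**Key words.** eigenvalues, Lanczos, preconditioning, inner-outer iteration, matrix-vector complexity

**AMS subject classifications.** 65F15, 65F08, 68Q17

## 1. Introduction

Our problem is to find several of the smallest eigenvalues of a large symmetric positive definite matrix $A$, when a preconditioner is available and a factorization is not. The Lanczos algorithm improves all of the desired eigenvalues with each matrix-vector product. Preconditioned methods converge faster, but they are designed to improve one eigenvalue with each product. We determine how far the two advantages can be combined at high accuracy.

The remainder of this section reviews earlier work and states the results. The method is described in Section 2, and its convergence and cost are established in Section 3. Section 4 proves a matching lower bound. Section 5 takes up implementation and compares the bounds.

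Let $A$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and eigenvectors $z_j$. Scale $A$ so that the chosen cutoff is 1. Numbers $1\le k<n$, $\kappa\ge1$, and $0<\Delta\le\gamma\le1/2$ are given, and we assume the following.

- **(A1)** The preconditioner $M$ is symmetric positive definite, and the ratio of the extreme eigenvalues of $M^{-1}A$ is at most $\kappa$.
- **(A2)** At most $k$ eigenvalues of $A$ are less than 1. Each of them is simple and lies at least $\Delta$ from zero and from the other eigenvalues.

The *desired* eigenvalues are those not exceeding $1-\gamma$. Nothing is assumed about $\|A\|$, and all arithmetic is exact.

If $A$ could be factored, the Lanczos algorithm could be applied to $A^{-1}$. From a random start it finds all desired eigenvalues to relative accuracy $\varepsilon$ in

$$O\big(\gamma^{-1/2}\,[\log(1/\varepsilon)+k\log(1/\Delta)+\log n]\big) \tag{1}$$

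steps; see [12], [16]. The number of eigenvalues affects only the start-up. Further digits cost the same for $k$ eigenvalues as for one.

One way to use $M$ is to apply $A^{-1}$ by the preconditioned conjugate gradient (PCG) method. Each solve then takes on the order of $\sqrt\kappa\log(1/\varepsilon)$ steps, and the total grows like $\sqrt{\kappa/\gamma}\,\log^2(1/\varepsilon)$. The inner tolerance may be relaxed as the outer iteration converges [9], [19], but the square remains in the bound.

The preconditioned Lanczos (PL) algorithm of Morgan and Scott [13] avoids accurate solves. It runs the Lanczos iteration on $L^{-1}(A-\rho I)L^{-T}$, where $LL^T$ is the preconditioner and $\rho$ approximates an eigenvalue. This operator serves only the eigenvalue near $\rho$. On their matrix SHERMAN1, one eigenpair took 61 products and five took 487. They closed by suggesting that several eigenvalues might be computed at a time, given estimates of them.

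Later methods work with a block of vectors [10], keep several Ritz vectors at a restart [20], or deflate. The accelerated rate, about $\sqrt{\kappa/\gamma}$ products per digit for one eigenpair, has been proved for several schemes; see for example [17]. For $k$ eigenpairs, Allen-Zhu and Li [2] obtain $k\sqrt{\kappa/\gamma}$ times logarithmic factors, in the setting of definite pencils. We know of no earlier preconditioned bound that is linear in $\log(1/\varepsilon)$ and shares the factor $\gamma^{-1/2}$ among the eigenvalues.

Let $0<\varepsilon,\delta\le1/2$, and put

$$\ell=\log\frac{n}{\delta\Delta},\qquad \Lambda=\log\frac1\varepsilon+k\log\frac1\Delta+\ell^2 .$$

Under (A1) and (A2), the method below finds all desired eigenpairs with probability at least $1-\delta$, using

$$O\big(\sqrt\kappa\,(k+\gamma^{-1/2})\,\Lambda\big) \tag{2}$$

products with $A$ and solves with $M$. For $k\le\gamma^{-1/2}$ this is $\sqrt\kappa$ times the Lanczos bound (1), except that $\ell^2$ replaces $\log n$. So at high accuracy, up to $\gamma^{-1/2}$ eigenvalues cost only a constant multiple of the worst-case cost of one. The lower bound shows that the sharing ends there. In the worst case, each eigenvalue needs on the order of $\sqrt\kappa$ products per digit of its own.

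## 2. The Preconditioned Single Recurrence (PSR) Algorithm

The outer iteration is inverse iteration with a momentum term,

$$Ay_t=2y_{t-1}-y_{t-2}.$$

For $\lambda_j<1$, the component along $z_j$ grows by the factor $(1-\sqrt{1-\lambda_j})^{-1}$ per step. The other components do not grow exponentially. So the last $k$ iterates eventually contain all of the desired eigenvectors. Three devices make it inexpensive to solve the linear equations.

First, each system is solved to a fixed *absolute* tolerance, starting from the best approximation in a small space of earlier solutions. The iterates become very large, but only in $k$ directions. A digit that has been computed in one of these directions need not be computed again.

Second, the residuals of the inner solves are fed back into later right-hand sides. They then enter the recurrence as a third difference, which keeps the momentum from amplifying them.

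Third, the computation is divided into stages. Rapidly growing eigenvectors are found in short stages and deflated, so they do not acquire more digits than are needed.

Below, $c_1$ and $c_2$ are sufficiently large absolute constants, chosen in that order, and $\beta=e^{c_1\ell}$. We write $\|y\|_A=(y^TAy)^{1/2}$. A *cycle* is $\lceil\sqrt\kappa\rceil$ steps of PCG, restarted from the current approximation.

**THE PSR ALGORITHM.** Begin with an empty matrix $X$ and with $h=\log(2/\Delta)$. A stage consists of steps 1 to 4.

1. Put $r=e^{-h/2}$, $t_0=\lceil4c_1\ell/h\rceil$, $m=\lceil c_2\Lambda/h\rceil$, and $\Pi=I-XX^TA$. Let $Y$ be empty, and let $y_t=f_t=0$ for $t<0$. Draw a new standard normal vector $\omega$.

2. FOR $t=0,1,\dots,m$, DO (a) to (d).

   (a) Set $b_0=\beta\omega$, and for $t\ge1$,
   $$b_t=\Pi^T\Pi\,(2ry_{t-1}-r^2y_{t-2})-3rf_{t-1}+3r^2f_{t-2}-r^3f_{t-3}.$$

   (b) Apply cycles to $Ay=b_t$, starting from $Y(Y^TAY)^+Y^Tb_t$. Stop after the first cycle that changes $y$ by at most 1 in the $A$-norm. Call the result $y_t$.

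   (c) Set $f_0=Ay_0$, and $f_t=Ay_t-b_t$ for $t\ge1$.

   (d) If $t\ge t_0$, append $y_t$ to $Y$. If $Y$ now has $4k$ columns, find the eigenvalues $\tau_1\ge\dots\ge\tau_{4k}$ and orthonormal eigenvectors $a_i$ of $Y^TAY$. Replace $Y$ by the columns $\sqrt{1-\tau_{2k}/\tau_i}\;Ya_i$ for which $\tau_i>\tau_{2k}$.

3. Apply the Rayleigh-Ritz procedure for $A$ to the span of $\Pi y_{m-k+1},\dots,\Pi y_m$. Append to $X$ the Ritz vectors with Ritz value at most $1-(1-e^{-h})^2$, scaled to unit $A$-norm.

4. If $h>\sqrt\gamma/2$, halve $h$ and begin another stage. Otherwise return the Ritz pairs $(\rho_j,x_j)$ of $A$ from the range of $X$, in increasing order.

The ingredients have separate histories. The momentum is Nesterov's [15]; see [21] for momentum in the power method. Projection onto earlier solutions is studied by Fischer [7], and Xue and Elman [22] reuse earlier solutions within the Arnoldi method. The feedback of residuals is the noise shaping of sigma-delta quantization [4]. Step 2(d) is the Frequent Directions compression [8]. The determinant argument in Lemma 4 is adapted from online learning [1], [11].

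## 3. Convergence of PSR

We show first that the eigenpairs are found, and then count the inner iterations. Constants in the $O$ notation are absolute in this section. There are $O(\ell)$ stages, and their parameters satisfy

$$\sqrt\gamma/4<h\le\ell,\qquad \sum_{\text{stages}}\frac1h\le\frac8{\sqrt\gamma}. \tag{3}$$

We take $c_2\ge4c_1\ge4$, so that $m\ge\max(t_0,k)$.

**LEMMA 1.** *If the initial error in step 2(b) has $A$-norm $E$, then at most $2+\log\max(1,E)$ cycles are used, and $\|y_t-A^{-1}b_t\|_A\le1$.*

*Proof.* By the standard PCG bound, a cycle multiplies the $A$-norm of the error by at most $2e^{-2}<e^{-1}$. The change made by the cycle is $A$-orthogonal to the new error. Its norm is therefore at most that of the old error and at least that of the new error. Both claims follow. □

Now fix a stage. The matrix $W=A^{1/2}X$ has orthonormal columns. Define

$$H=(I-WW^T)A^{-1}(I-WW^T),$$
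$$v_t=A^{1/2}y_t,\qquad e_t=A^{-1/2}(Ay_t-b_t),\qquad \xi=\beta A^{-1/2}\omega .$$

Lemma 1 gives $\|e_t\|\le1$. Let $H$ have eigenvalues $\nu_1\ge\nu_2\ge\dots\ge0$ and orthonormal eigenvectors $u_i$, and let $q$ of the eigenvalues exceed 1. By Cauchy interlacing, $q\le k$ and $\nu_1\le1/\Delta$.

Steps 2(a) and 2(c) give

$$Ay_t=\Pi^T\Pi(2ry_{t-1}-r^2y_{t-2})+f_t-3rf_{t-1}+3r^2f_{t-2}-r^3f_{t-3}.$$

Here $A^{-1/2}\Pi^T\Pi A^{-1/2}=H$, $A^{-1/2}f_0=\xi+e_0$, and $A^{-1/2}f_t=e_t$ for $t\ge1$. Solving by generating functions,

$$v_t=r^tF_t(H)\xi+\sum_{i=0}^t r^iF_i(H)e_{t-i}, \tag{4}$$

where

$$F(\mu,\zeta)=\sum_{t\ge0}F_t(\mu)\zeta^t=\frac{(1-\zeta)^3}{1-\mu\zeta(2-\zeta)}.$$

For $\mu>1$, let $s(\mu)=\sqrt{1-1/\mu}$, and define the growth rate

$$g(\mu)=-\log(1-s)=\log\mu+\log(1+s).$$

Then $s\le g\le\log(2\mu)$. Put $g(\mu)=0$ for $\mu\le1$. The second expression for $g$ shows that

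$$0\le g(\mu')-g(\mu)\le2\sqrt{\mu'-\mu}\qquad\text{if } 0\le\mu'-\mu\le1. \tag{5}$$

The next lemma is the reason for the third difference.

**LEMMA 2.** *For $0\le\mu\le1$, the function $F(\mu,\cdot)$ is analytic and bounded by 8 in the open unit disk. For $\mu>1$, the same is true of $\tilde F(\mu,\zeta)=(1-e^{g(\mu)}\zeta)F(\mu,\zeta)$, and $\tilde F(\mu,e^{-g(\mu)})\ge s(\mu)^2/2$.*

*Proof.* Write $1-\zeta=w=|w|e^{i\varphi}$. The condition $|\zeta|<1$ says that $|w|<2\cos\varphi$. The denominator of $F$ is $1-\mu+\mu w^2$. For $0\le\mu\le1$,

$$\operatorname{Re}\big[e^{-i\varphi}(1-\mu+\mu w^2)\big]=(1-\mu+\mu|w|^2)\cos\varphi\ge\frac{|w|^2}{4}\cdot\frac{|w|}{2}.$$

This proves the first claim.

For $\mu>1$, the denominator factors as $(1-\zeta/(1-s))(1-\zeta/(1+s))$. Hence $\tilde F=(1-\zeta)^3/(1-\zeta/(1+s))$. The bound follows because $|1-\zeta|\le2|1-c\zeta|$ for $0\le c\le1$. At $\zeta=1-s$ the value is $s^2(1+s)/2$. □

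Let $\sigma=1/(1-r)$, so that $\sigma\le1+2/h$. Call a stage *well started* if

$$\|\xi\|\le\beta^2\qquad\text{and}\qquad |u_i^T\xi|\ge1+\sigma\quad(i\le q). \tag{6}$$

In such a stage $r^{t_0}\|\xi\|\le1$.

The $u_i$ are fixed before $\omega$ is drawn. For $i\le q$, the variable $u_i^T\xi$ is normal with variance $\beta^2\nu_i\ge\beta^2$. Also $\mathbb E\|\xi\|^2\le\beta^2n/\Delta$. So (6) fails with probability at most $n/(\Delta\beta^2)+k(1+\sigma)/\beta$. The sum over the stages is at most $e^{O(\ell)}/\beta$, and we choose $c_1$ to make this at most $\delta$. The rest of the argument is deterministic, so the errors $e_t$ may depend on $\omega$ in any way.

**LEMMA 3.** *Let the stage be well started. Suppose that $g(\nu_j)\ge h$, and that $|1/\nu_i-1/\nu_j|\ge\Delta/2$ for all $i\le q$ with $i\ne j$. Then $u_j$ is within distance $\eta=e^{-c_2\Lambda/4}$ of the span of $v_{m-k+1},\dots,v_m$.*

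*Proof.* Write $g_i=g(\nu_i)$ and $s_i=s(\nu_i)$. Let

$$\pi(\zeta)=\prod_{i\le q,\ i\ne j}(1-e^{g_i}\zeta)=\sum_t\pi_t\zeta^t,\qquad w=\sum_t\pi_tr^tv_{m-t}.$$

The vector $w$ lies in the span. It is given by (4) at $t=m$, with $F$ replaced by $\pi F$.

Put $D=8(3/\Delta)^k$, and note that $1+e^{g_i}\le3/\Delta$. By Lemma 2, for every $i\ne j$ the function $\pi F(\nu_i,\cdot)$ is analytic and bounded by $D$ in the disk. Its Taylor coefficients are then bounded by $D$. So the part of $w$ orthogonal to $u_j$ has norm at most

$$D(r^m\|\xi\|+\sigma)\le D(1+\sigma). \tag{7}$$

For the remaining component, $\pi F(\nu_j,\cdot)=U/(1-e^{g_j}\zeta)$, where $U=\pi\tilde F(\nu_j,\cdot)$ is also bounded by $D$. If $U_i$ are the Taylor coefficients of $U$, the coefficient of $\zeta^t$ in this quotient is

$$\sum_{i\le t}U_ie^{g_j(t-i)}=U(e^{-g_j})e^{g_jt}-\sum_{i>t}U_ie^{-g_j(i-t)}.$$

The last sum is at most $D/h$ in absolute value. Therefore $u_j^Tw$ differs by at most $D(1+\sigma)/h$ from

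$$U(e^{-g_j})\,(re^{g_j})^m\Big[u_j^T\xi+\sum_{t=0}^m(re^{g_j})^{-t}u_j^Te_t\Big].$$

Since $re^{g_j}\ge1/r$, the bracket has absolute value at least 1 by (6). For the same reason, $(re^{g_j})^m\ge e^{c_2\Lambda/2}$. Next,

$$|1-e^{g_i-g_j}|=\frac{|s_i-s_j|}{1-s_i}\ge\frac{|s_i^2-s_j^2|}{2}\ge\frac\Delta4 .$$

With Lemma 2, this gives $|U(e^{-g_j})|\ge\frac12(1-e^{-h})^2(\Delta/4)^k$.

Thus $D$, $1+\sigma$, $1/h$, and $1/|U(e^{-g_j})|$ are all at most $e^{O(\Lambda)}$, with a constant independent of $c_2$. Comparing with (7), the tangent of the angle between $w$ and $u_j$ is at most $\eta$ once $c_2$ is large. □

**THEOREM 1.** *Assume* (A1) *and* (A2). *With probability at least $1-\delta$, every stage is well started. In that case PSR returns $p\le k$ pairs, every desired eigenvalue is among $\lambda_1,\dots,\lambda_p$, and*

$$\lambda_j\le\rho_j\le(1+\varepsilon)\lambda_j,\qquad \sin^2\angle_A(x_j,z_j)\le\varepsilon\qquad(j\le p),$$

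*where the angle is measured in the $A$ inner product.*

*Proof.* The probability was bounded above. Let $\mu_j=1/\lambda_j$. Under the map $y\mapsto A^{1/2}y$, Ritz pairs of $A$ become Ritz pairs of $A^{-1}$ with reciprocal Ritz values. We work with the latter. When $W$ has $p$ columns, define the deficit

$$d=\mu_1+\dots+\mu_p-\operatorname{tr}(W^TA^{-1}W).$$

Let $\eta'=2\sqrt k\,\eta/\Delta$. Take $c_2$ so large that $k\eta'$ times the number of stages is at most $\varepsilon\Delta/256$. We show by induction that each stage increases $d$ by at most $k\eta'$, and that at the start of each stage

$$\mu_j>1\quad(j\le p),\qquad g(\mu_j)\le3h\quad(j>p). \tag{8}$$

Initially $p=d=0$ and $g(\mu_1)\le\log(2/\Delta)=h$.

By interlacing, the differences $\nu_i-\mu_{p+i}$, for $i\le n-p$, are nonnegative. Comparing traces shows that their sum is $d$. So each is at most $d$, and (5) and (3) give

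$$0\le g(\nu_i)-g(\mu_{p+i})\le\sqrt\gamma/8<h/2. \tag{9}$$

Let $q_1$ be the number of indices $j$ with $g(\nu_j)\ge h$. For these, (9) shows that $\lambda_{p+j}<1$, so (A2) applies to $\lambda_{p+j}$. Also $0\le\lambda_{p+i}-1/\nu_i\le2d$ for $i\le q$. Hence the hypothesis of Lemma 3 holds for every $j\le q_1$.

Let $Q$ be the orthogonal projector onto the image under $A^{1/2}$ of the subspace in step 3. This image is obtained from the span in Lemma 3 by projecting out $W$. For $j\le q_1$, the vector $u_j$ is orthogonal to $W$, so $\|u_j-Qu_j\|\le\eta$. A unit vector $u$ in the span of $u_1,\dots,u_j$ then satisfies $\|u-Qu\|\le\sqrt k\,\eta<1$ and $(Qu)^TH(Qu)\ge\nu_j-\eta'$. By the minimax principle, the Ritz values $\theta_1\ge\theta_2\ge\cdots$ satisfy

$$\theta_j\le\nu_j\quad\text{for all }j,\qquad\theta_j\ge\nu_j-\eta'\quad\text{for }j\le q_1.$$

Step 3 accepts the Ritz vectors with $g(\theta_j)\ge h$. Their number $q_2$ is at most $q_1$. The deficit increases by

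$$\sum_{j\le q_2}(\mu_{p+j}-\theta_j)\le k\eta'.$$

If $q_2=q_1$, then $g(\nu_{q_2+1})<h$. Otherwise $g(\nu_{q_2+1})<h+2\sqrt{\eta'}$ by (5). In both cases

$$g(\mu_{p+q_2+1})<3h/2. \tag{10}$$

This gives (8) for the next stage and completes the induction.

In the last stage, the right side of (10) is less than $\sqrt\gamma$. A desired eigenvalue has $g(\mu_j)\ge s(\mu_j)\ge\sqrt\gamma$. So its index is at most the final value of $p$.

At the end, the differences $\mu_j-1/\rho_j$ are nonnegative and sum to $d\le\varepsilon\Delta/256$. Since $\mu_j>1$, the eigenvalue bounds follow.

For the vectors, let $Q_j$ project onto the span of the first $j$ transformed Ritz vectors, and let $Z_j$ project onto the span of $z_1,\dots,z_j$. Expanding the trace in the eigenvectors of $A$,

$$d\ge\operatorname{tr}\big((Z_j-Q_j)A^{-1}\big)\ge(\mu_j-\mu_{j+1})\,\|(I-Z_j)Q_j\|_F^2 .$$

By (A2), $\mu_j-\mu_{j+1}\ge\Delta/2$. So $\|Q_j-Z_j\|\le\sqrt{2d/\Delta}$. Applying this to $j$ and $j-1$ gives $\sin\angle_A(x_j,z_j)\le2\sqrt{2d/\Delta}\le\sqrt\varepsilon$. □

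We turn to the cost. A single inner solve may be expensive, but the total for a stage is controlled by a determinant.

**LEMMA 4.** *A well started stage with $g(\nu_1)\le4h$ uses*

$$O\Big(\frac\Lambda h\Big[1+\sum_{i\le q}g(\nu_i)\Big]+k\sqrt\Lambda\Big)$$

*cycles.*

*Proof.* Let $C=A^{1/2}YY^TA^{1/2}$, and let $d_t$ be the distance from $v_t$ to the range of $C$ at the start of step $t$. The starting vector in 2(b) is the best approximation from the range of $Y$ in the $A$-norm. The transformed exact solution is $v_t-e_t$, so the initial error is at most $1+d_t$. By Lemma 1, step $t$ uses at most

$$3+\tfrac12\log(1+d_t^2) \tag{11}$$

cycles.

Lemma 2 gives $|F_t(\mu)|\le8(t+1)e^{g(\mu)t}$. From (4),

$$|u_i^Tv_t|\le8(t+1)(\beta^2+t+1)\,e^{g(\nu_i)t}, \tag{12}$$

and the bound with $i=1$ also holds for $\|v_t\|$. Hence $d_t\le\|v_t\|\le e^{O(\ell)}$ for $t<t_0$. These early steps together use $O(\ell^2/h)=O(\Lambda/h)$ cycles.

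For the other steps, let $V=\sum_{t=t_0}^mv_tv_t^T$. Let $P$ project onto the eigenvectors of $H$ with eigenvalues at most 1. Apply Parseval's identity and the first part of Lemma 2 to each such component of (4). This gives

$$\operatorname{tr}(PV)\le2\cdot64\,r^{2t_0}\|\xi\|^2+2\cdot64\sum_{t=0}^m\|e_t\|^2\le128(m+2). \tag{13}$$

Now follow the quantity $\Phi=\log\det(I+C)$, which starts at zero. Appending $y_t$ to $Y$ increases it by

$$\log\big(1+v_t^T(I+C)^{-1}v_t\big)\ge\log(1+d_t^2).$$

A compression in step 2(d) subtracts from $C$ a positive semidefinite matrix $E$ with $\|E\|\le\tau_{2k}$ and $\operatorname{tr}E\ge2k\tau_{2k}$. This decreases $\Phi$ by at most $\operatorname{tr}E$. Since $I-P$ has rank at most $k$,

$$\operatorname{tr}((I-P)E)\le k\tau_{2k}\le\tfrac12\operatorname{tr}E,$$

and so $\operatorname{tr}E\le2\operatorname{tr}(PE)$. The matrices $E$ and the final $C$ add up to $V$. Thus the total decrease is at most $2\operatorname{tr}(PV)$, and the final $\Phi$ is at most $\log\det(I+V)$. Using Hadamard's inequality in the basis $u_i$,

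$$\begin{aligned}\sum_{t=t_0}^m\log(1+d_t^2)&\le\log\det(I+V)+2\operatorname{tr}(PV)\\ &\le\sum_{i\le q}\log(1+u_i^TVu_i)+3\operatorname{tr}(PV).\end{aligned}$$

By (12) and (13), the right side is at most

$$2m\sum_{i\le q}g(\nu_i)+O\big(k(\ell+\log m)\big)+O(m).$$

Finally, $m=O(\Lambda/h)$ and $\ell+\log m=O(\sqrt\Lambda)$. Summing (11) proves the lemma. □

**THEOREM 2.** *Assume* (A1) *and* (A2). *If every stage is well started, PSR uses $O(\sqrt\kappa\,(k+\gamma^{-1/2})\Lambda)$ products with $A$ and solves with $M$. It stores $O(k)$ vectors of length $n$.*

*Proof.* By (8) and (9), Lemma 4 applies to every stage. There are $O(\ell)=O(\sqrt\Lambda)$ stages, so the terms $k\sqrt\Lambda$ sum to $O(k\Lambda)$. By (3), the terms $\Lambda/h$ sum to at most $8\Lambda/\sqrt\gamma$.

For the remaining terms, (9) gives

$$\sum_{i\le q}g(\nu_i)\le\sum_{j>p}g(\mu_j)+k\sqrt\gamma/8.$$

At most $k$ of the $g(\mu_j)$ are nonzero. By (8), each appears only in stages with $h\ge g(\mu_j)/3$. Since $h$ is halved each time, the sum of $g(\mu_j)/h$ over those stages is at most 6. Therefore

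$$\sum_{\text{stages}}\frac1h\sum_{i\le q}g(\nu_i)\le7k.$$

So there are $O((k+\gamma^{-1/2})\Lambda)$ cycles, each with $O(\sqrt\kappa)$ products and solves.

We store $X$, $Y$, the last $\max(k,2)$ iterates, their products with $A$, and a fixed number of other vectors. Then only $O(1)$ further products are needed for each $t$. □

## 4. A lower bound

Both terms in (2) are necessary. We allow any randomized algorithm that learns about $A$ only through products with adaptively chosen vectors. The preconditioner is given explicitly, and all other computation is free. In particular, shifted preconditioners such as those of PL and Davidson's method are allowed.

Lower bounds are known for one linear system [6] and for finding eigenvectors from a cold start [18]. The bound in [18] is proportional to $k\log n$. It is consistent with (1) and (2) because its eigenvalues are extremely close together [12]. Here we need a bound proportional to $k\log(1/\varepsilon)$ for eigenvalues of fixed separation. We use the Wishart conditioning argument of Braverman et al. [3] and follow the determinant of a block of residuals.

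Let $\mathcal W(n,p)$ be the distribution of $BB^T$, where $B$ is an $n\times p$ standard normal matrix and $p\ge n$. It is invariant under orthogonal similarity. Two further facts are used.

- The singular values of $B$ lie within $\sqrt n+t$ of $\sqrt p$, except with probability at most $2e^{-t^2/2}$ [5, Theorem II.13].
- If $S\sim\mathcal W(n,p)$, the Schur complement of its leading $j\times j$ block has distribution $\mathcal W(n-j,p-j)$ and is independent of the first $j$ columns. For $j=1$, $S_{11}$ is $\chi^2_p$, and $S_{21}/\sqrt{S_{11}}$ is an independent standard normal vector [14, Theorem 3.2.10].

Fix $k\ge1$, $\kappa\ge4$, and positive weights $w_1,\dots,w_k$. Put

$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\alpha=\frac{(1-\theta)^2}{1-\theta^4}.$$

For a positive definite matrix $G$, let $Z$ be the leading $k\times k$ block of $G^{-1}$, and let $\phi(G)=\sum_jw_jZ_{jj}$. Call $G$ *admissible* if its spectrum lies in $[1,\kappa]$ and $\|Z/\alpha-I\|\le1/(50k)$.

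**LEMMA 5.** *For every sufficiently small $\eta>0$ there is a number $\phi_0>0$ with the following property. Suppose an algorithm finds the sign of $\phi(G)-\phi_0$ with probability at least $2/3$, for every admissible $G$ of order $n_0=\lceil\log^{3/2}(1/\eta)\rceil$ with $\eta\le|\phi(G)-\phi_0|\le2\eta$. Then in the worst case it uses more than $\frac1{80}k\sqrt\kappa\log(1/\eta)$ products with $G$.*

*Proof.* Limits are taken as $\eta\to0$, and constants may depend on the fixed parameters. Call an event *negligible* if its probability is $o(\eta)$. A union of $n_0$ events, each of probability at most $e^{-cn_0}$, is negligible.

Let $p=\lceil n_0/\theta^4\rceil$, $S_0\sim\mathcal W(n_0,p)$, and $G=S_0/(p(1-\theta)^2)$. The matrix $p(1-\theta)^2Z^{-1}$ is a Schur complement of $S_0$, with distribution $\mathcal W(k,p-n_0+k)$. Apply the singular value bound to this matrix and to $S_0$. It shows that $G$ is admissible outside a negligible event.

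For admissible $G$, the value $\phi$ lies in a fixed compact interval of positive numbers. So we can choose $\phi_0>0$ such that

$$\Pr(\phi\in I_+)\ge c\eta,\qquad\text{where } I_\pm=\phi_0\pm[\eta,2\eta]. \tag{14}$$

Suppose the algorithm uses at most $N\le\frac1{80}k\sqrt\kappa\log(1/\eta)$ products. We may assume that it uses exactly $N$ on every input, and that the vectors multiplied are orthonormal. Its *record* consists of its random choices and the products it has seen.

We claim that after $i$ products

$$\phi=\phi^{(i)}+p(1-\theta)^2\operatorname{tr}(R_i^TS_i^{-1}R_i). \tag{15}$$

Here $\phi^{(i)}$ and the $(n_0-i)\times k$ matrix $R_i$ are determined by the record. The matrix $S_i$ is the Schur complement of $S_0$ with respect to the vectors multiplied so far. Given the record, it has distribution $\mathcal W(n_0-i,p-i)$.

For $i=0$, let $R_0$ be $\operatorname{diag}(\sqrt{w_j})$ followed by zero rows. For the induction step, rotate so that the next vector is the first remaining coordinate vector. Given the record, the new product carries the same information as the first column of $S_i$. Put $u=(S_i)_{21}/(S_i)_{11}$. One step of elimination gives (15) with $R_{i+1}=[\,-u\ \ I\,]R_i$. The second Wishart fact gives the distribution of $S_{i+1}$.

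Next we bound the loss of volume in one step. Take an orthonormal basis of the range of $R_i$, and let $a^T$ be its first row and $U$ its other rows. Then

$$\frac{\det(R_{i+1}^TR_{i+1})}{\det(R_i^TR_i)}=\det\big(I-(1-\|u\|^2)aa^T-U^Tua^T-au^TU\big).$$

Both $a$ and $U$ have norm at most 1 and are fixed before $u$ is seen. Also $N=o(n_0)$. So for any fixed $\tau>0$, we have $|\,\|u\|^2-\theta^4|\le\tau$ and $\|U^Tu\|\le\tau$, except with probability $e^{-cn_0}$. Without the last two terms, the determinant is $1-(1-\|u\|^2)\|a\|^2\ge\|u\|^2$. Taking $\tau$ small, all $N$ ratios are at least $\theta^5$ outside a negligible set of records. Since $\log(1/\theta)\le4/\sqrt\kappa$,

$$\|R_N\|_F^2\ge\det(R_N^TR_N)^{1/k}\ge c\,\theta^{5N/k}\ge c\,\eta^{1/4}. \tag{16}$$

Condition on a record for which (16) holds. Write $S_N=\chi\hat S$ with $\chi=\operatorname{tr}S_N$. Then $\chi$ is chi-squared with $f=(n_0-N)(p-N)$ degrees of freedom and is independent of $\hat S$. Also $\|\hat S\|\le1$. Conditioning on $\hat S$ as well, (15) becomes

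$$\phi=\phi^{(N)}+b/\chi,\qquad b\ge c\,\eta^{1/4}.$$

The density of $1/\chi$ has derivative at most $(f+6)^4$ in absolute value. This follows from the identities $t\psi_f=f\psi_{f+2}$ and $\psi_{f+2}'=(\psi_f-\psi_{f+2})/2$ for the chi-squared densities $\psi_f(t)$, which are at most 1. Hence the conditional probabilities of $I_+$ and $I_-$ differ by at most $3\eta^2(f+6)^4/b^2=o(\eta)$. So for every event $\mathcal E$ determined by the record,

$$\Pr(\mathcal E,\ \phi\in I_+)=\Pr(\mathcal E,\ \phi\in I_-)+o(\eta). \tag{17}$$

In particular, $\Pr(\phi\in I_-)=\Pr(\phi\in I_+)+o(\eta)$.

Let $\mathcal E$ be the event that the answer is "positive." The left side of (17) is at least $\frac23\Pr(\phi\in I_+)-o(\eta)$. The right side is at most $\frac13\Pr(\phi\in I_+)+o(\eta)$. This contradicts (14). □

**THEOREM 3.** *Fix $k\ge1$, $\kappa\ge4$, $0<\gamma\le1/8$, and $0<\Delta\le\min(\gamma,1/(16k))$. Let $\varepsilon$ be sufficiently small in terms of these, and let $n\ge\log^2(1/\varepsilon)$. Suppose an algorithm finds the desired eigenvalues to relative accuracy $\varepsilon$, with probability at least $2/3$, for every pair $A,M$ of order $n$ that satisfies* (A1) *and* (A2). *Then in the worst case it uses at least*

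$$\tfrac1{320}\sqrt\kappa\,(k+\gamma^{-1/2})\log(1/\varepsilon)$$

*products with $A$. This holds even if $M$ is diagonal and known.*

*Proof.* There are two reductions from Lemma 5. In each, $G$ is padded with an identity block to the required order, and a product with $A$ costs one product with $G$.

For the first, let $t_j=\frac12+\frac j{4k}$, $w_j=1/(\alpha t_j)$, and $\eta=5k\varepsilon$. Put

$$M=\operatorname{diag}(\alpha t_1,\dots,\alpha t_k,T,\dots,T),\qquad A=M^{1/2}GM^{1/2}.$$

Then $M^{-1}A$ is similar to $G$, so (A1) holds for admissible $G$. As $T\to\infty$, the matrix $A^{-1}$ tends to

$$\operatorname{diag}(t_j)^{-1/2}\,(Z/\alpha)\,\operatorname{diag}(t_j)^{-1/2}$$

bordered by zeros. The convergence is uniform over admissible $G$, and the limit has trace $\phi$. So for large $T$,

$$|\lambda_j-t_j|\le\frac1{16k}\quad(j\le k),\qquad\lambda_{k+1}\ge1,\qquad\Big|\sum_{j\le k}\frac1{\lambda_j}-\phi\Big|\le\varepsilon.$$

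Thus (A2) holds and $\lambda_1,\dots,\lambda_k$ are desired. Their computed values give $\phi$ with error at most $(3k+1)\varepsilon<\eta$. By Lemma 5, this requires $\frac1{80}k\sqrt\kappa\log(1/\eta)$ products.

For the second reduction, use Lemma 5 with a single weight $w_1=1$, with $\kappa'=\kappa/(8\gamma)$ in place of $\kappa$, and with $\eta=3\varepsilon/\gamma$. Let $e$ be the first coordinate vector. Put $M=I$ and

$$A=\operatorname{diag}\Big(\frac12+\frac j{8k}\Big)_{1\le j<k}\ \oplus\ \Big[(1-2\gamma)I+2\gamma\big(G-ee^T/\phi_0\big)\Big].$$

By interlacing, $G-ee^T/\phi_0$ has at most one eigenvalue below 1. A number $\nu<1$ is such an eigenvalue exactly when

$$e^T(G-\nu I)^{-1}e=\phi_0.$$

The left side equals $\phi$ at $\nu=0$. For $|\nu|\le1/2$, its derivative is between $(\kappa'+1)^{-2}$ and 4. So if $\eta\le|\phi-\phi_0|\le2\eta$, there is a root with sign opposite to that of $\phi-\phi_0$, and

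$$\eta/4\le|\nu|\le2(\kappa'+1)^2\eta.$$

For small $\varepsilon$ it follows that $\lambda_k=1-2\gamma+2\gamma\nu$ is desired and that (A2) holds. The spectrum of $A$ lies in $[1/2,\,1+\kappa/4]$, so (A1) holds too. Since $2\gamma|\nu|>\varepsilon$, the computed value of $\lambda_k$ determines the sign of $\nu$. This requires $\frac1{80}\sqrt{\kappa/(8\gamma)}\log(1/\eta)$ products.

In both reductions $\log(1/\eta)\sim\log(1/\varepsilon)$. Since $80+80\sqrt8<320$, the larger of the two bounds implies the theorem. □

Take $\delta=1/3$ and $\log^2(1/\varepsilon)\le n\le\exp\sqrt{\log(1/\varepsilon)}$. Then $\Lambda=O(\log(1/\varepsilon))$ for small $\varepsilon$. In this range, and for the parameters allowed in Theorem 3, the worst-case number of products needed is

$$\Theta\big(\sqrt\kappa\,(k+\gamma^{-1/2})\log(1/\varepsilon)\big),$$

with absolute constants on both sides.

## 5. Implementation and examples

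The preconditioner is used only inside PCG, so it need not be available in factored form. Each PCG step has $O(n)$ vector work. There are $O(\gamma^{-1/2}\Lambda)$ outer steps. Each has $O(nk)$ vector work on average, because at least $2k$ steps pass between compressions. All dense subproblems have order at most $4k$. As in PL, the work per step does not grow as the iteration proceeds.

Table 1 compares the leading terms as $\varepsilon\to0$, with constant factors omitted. The third row credits each eigenpair with the full accelerated rate.

TABLE 1. *Products with $A$ for $k$ eigenvalues.*

| Method | Leading term |
|---|---|
| Lanczos on $A$ | $\sqrt{\lVert A\rVert/\gamma}\,\log(1/\varepsilon)$ |
| Lanczos on $A^{-1}$ with inner PCG | $\sqrt{\kappa/\gamma}\,\log^2(1/\varepsilon)$ |
| Preconditioned, with blocks or deflation | $k\sqrt{\kappa/\gamma}\,\log(1/\varepsilon)$ |
| PSR, and the lower bound | $\sqrt\kappa\,(k+\gamma^{-1/2})\log(1/\varepsilon)$ |

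*Example 1.* Let $k$ eigenvalues be evenly spaced in $[1-2\gamma,1-\gamma]$, where $\gamma$ is small, and let the rest be at least 1. We can take $\Delta=\gamma/k$. The leading term for PSR is smaller than the third row by a factor of order $\min(k,\gamma^{-1/2})$. The start-up term delays this gain, as it does for the Lanczos algorithm. The bound (2) improves on the third row only after $\log(1/\varepsilon)$ exceeds a multiple of $\log(1/\Delta)+\ell^2/k$.

*Example 2.* Let $\lambda_j=j/(k+1)$, which is a scaling of the first test spectrum in [13]. Suppose the eigenvalues up to $1/2$ are desired. Then $\gamma=1/2$, and the last two rows of the table have the same order. The bound for PSR shows no advantage here, since the gap contributes no cost to be shared.

These are comparisons of bounds, and no numerical experiments are reported. The constants have not been optimized. The iterates grow exponentially and become nearly dependent, so the algorithm as written may need extended precision. Rounding errors have not been analyzed.

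## 6. Conclusion

For simple eigenvalues at high accuracy, the cost of a preconditioned computation has two parts. One comes from the nearness of the unwanted spectrum. It is paid once for all of the eigenvalues, as in the Lanczos algorithm. The other comes from the inexactness of the preconditioner, and in the worst case it is paid for each eigenvalue. PSR attains the sum of the two with a short recurrence and $O(k)$ stored vectors.

Several questions remain. A version with adaptive coefficients might dispense with the given bounds and behave better in floating point. It is not clear whether the start-up term $\ell^2$ can be reduced to $\ell$. The first reduction in Theorem 3 uses matrices of very large norm, and the complexity under an added bound on $\|A\|$ is not determined here. It would also be interesting to know whether the generalized Davidson method, with a suitable rule for choosing its target, achieves (2).
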